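\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\numberwithin{equation}{section}
\newcommand{\IS}{\mathbb{S}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\Cp}{\operatorname{Cap}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\fr}{\mathrm{free}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Quantum unique ergodicity for H\"older potentials on $\IS^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every $0<s<1/2$, we construct a potential $V\in C^s(\IS^2)$, of arbitrarily small norm, such that all high-energy eigenfunctions of $-\frac12\Delta+V$ on the round two-sphere equidistribute in phase space. These eigenfunctions are uniformly observable from every nonempty open set, whereas the evolution is not observable from any open set whose closure misses a great circle. In contrast, if $V\in C^s(\IS^2)$ is nonconstant and $s>1$, no orthonormal basis of eigenfunctions is quantum ergodic. Our potentials have vanishing Radon transform, and the equidistribution is produced at the second order of the averaging method.
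\end{abstract}

\maketitle

\section{Introduction}

Let $V$ be a continuous real function on the round sphere $\IS^2$. We study the solutions of
\begin{equation}\label{e:eig}
H_Vu:=\left(-\tfrac12\Delta+V\right)u=\lambda u,\qquad \|u\|_{L^2(\IS^2)}=1,
\end{equation}
as $\lambda\to\infty$. A normalized sequence $(u_n)$ \emph{equidistributes} if
$$\la u_n,\Op(a)u_n\ra\longrightarrow\int_{S^*\IS^2}a\,d\mathcal L\quad\text{for every }a\in C^\infty(S^*\IS^2).$$
Here $\Op(a)$ is a pseudodifferential operator of order $0$ with principal symbol $a$, and $\mathcal L$ is the Liouville probability measure. The operator $H_V$ is \emph{quantum uniquely ergodic} (QUE) if every sequence of solutions of \eqref{e:eig} with $\lambda\to\infty$ equidistributes. An orthonormal eigenbasis, ordered by eigenvalue, is \emph{quantum ergodic} if a subsequence of density one equidistributes.

\subsection{Quantum limits and averaging}
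QUE was conjectured by Rudnick and Sarnak \cite{RS} for negatively curved manifolds, and proved by Lindenstrauss \cite{Li} for Hecke eigenfunctions on compact arithmetic surfaces. The sphere lies at the other extreme. Its geodesic flow is periodic and, when $V=0$, every invariant probability measure is a semiclassical measure of eigenfunctions \cite{JZ}.

Maci\`a and Rivi\`ere \cite{MR16,MR17} showed that a smooth potential removes some of these limits. Using the averaging method of Weinstein \cite{We}, they proved that semiclassical measures are invariant under the Hamiltonian flow of the Radon transform $\cI(V)$. When $V$ is odd, $\cI(V)$ vanishes, and they replaced it by a second order average $\cI^{(2)}(V)$, following Guillemin \cite{Gu78} and Uribe \cite{Ur85}. See \cite{Ve} for recent work on singular perturbations.

How far can a potential reduce the set of semiclassical measures? We show that a H\"older continuous one can reduce it to $\{\mathcal L\}$. The Radon transform of such a potential has to be constant, so the question belongs to the case of vanishing averages considered in \cite{MR17}.

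\subsection{Equidistribution and observability}
Equidistribution on $\IS^2$ is known for suitably chosen bases of spherical harmonics. This is the case for random bases \cite{Ze,Va} and, along a subsequence of density one, for joint eigenbases of $\Delta$ and certain averaging operators \cite{BLL}. The closest result about \emph{all} eigenfunctions of a perturbed Laplacian is due to Chatterjee and Galkowski \cite{CG}. They obtain QUE, on general domains and manifolds, after a small nonlocal perturbation which is defined by rotating an eigenbasis at random. We are not aware of an earlier continuous potential on a sphere for which QUE holds.

QUE implies a uniform lower bound for the mass of eigenfunctions on every nonempty open set, a property which Dyatlov and Jin \cite{DJ} established on compact hyperbolic surfaces. In \cite{MR17}, Maci\`a and Rivi\`ere found pairs $(\omega,V)$ for which such a bound holds on $\omega$ although the Schr\"odinger evolution is not observable from $\omega$. For our potentials, this happens simultaneously for all nonempty open sets whose closure misses a great circle.

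\section{Statement of the main results}

We identify the oriented geodesic through $(x,\xi)\in S^*\IS^2$ with its pole $\gamma=x\times\xi$. The space $G$ of geodesics is then a copy of $\IS^2$. Both carry their invariant probability measures. The average of a function $a$ along $\gamma$ is denoted by $\cI(a)(\gamma)$.

\subsection{Equidistribution of eigenfunctions}

\begin{theo}\label{t:main}
Let $0<s<1/2$. There is an odd real function $V\in C^s(\IS^2)$ such that $H_{tV}$ is QUE for every real $t\neq0$. More generally, for fixed $t\ne0$, a normalized sequence $(u_n)$ equidistributes whenever
$$\|(H_{tV}-\lambda_n)u_n\|=o\left(\lambda_n^{-\frac34-\frac s2}(\log\lambda_n)^{-5}\right)\quad\text{with }\lambda_n\to+\infty.$$
\end{theo}

\subsection{Observability}

\begin{coro}\label{c:obs}
Let $V$ be as in Theorem \ref{t:main}, and let $\omega\subset\IS^2$ be open and nonempty.

\noindent (i) There is $c_\omega>0$ such that $\|u\|_{L^2(\omega)}\geq c_\omega$ for every solution of \eqref{e:eig}.

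\noindent (ii) If $\overline\omega$ misses a great circle, there are no $T,C>0$ such that
$$\|u\|^2\leq C\int_0^T\|e^{-itH_V}u\|_{L^2(\omega)}^2dt\quad\text{for all }u\in L^2(\IS^2).$$
\end{coro}

\subsection{The case of regular potentials}
Some restriction on $s$ is necessary.

\begin{theo}\label{t:reg}
Let $V\in C^s(\IS^2)$ be real, with $s>1$. Then $H_V$ is not QUE. If $V$ is nonconstant, $H_V$ has no quantum ergodic orthonormal eigenbasis.
\end{theo}

For smooth $V$, the ingredients of this statement are classical \cite{We,Gu78,Ur85}. We do not know whether QUE can occur for $1/2\leq s\leq1$. Our construction is specific to dimension two, and it yields specially tuned potentials rather than generic ones.

\subsection{Outline of the proof}
For odd $V$, the effective Hamiltonian on spherical harmonics of degree $k$ is quadratic in $V$. It has size $k^{-2}$ if $V$ is smooth. For the random potentials used here, it is dominated by the interaction of the bounded frequencies of $V$ with the frequencies of order $k$. This interaction has size about $k^{-3/2-s}$, which explains the condition $s<1/2$. It is \emph{linear} in the high frequencies, and it scatters a particle from one geodesic to another.

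To describe the scattering, let $\xi_\theta$ be the rotation of $\xi$ by the angle $\theta$ about $x$. For odd real $f$, set
$$\cJ f(x,\xi)=\frac12\int_0^\pi f(x\cos t+\xi\sin t)\,dt,\qquad \Gamma f(x,\xi,\theta)=\cJ f(x,\xi)-\cJ f(x,\xi_\theta),$$
\begin{equation}\label{e:S}
\cS_fa(\gamma)=\int_\gamma\int_{-\pi}^{\pi}\frac{|\Gamma f(x,\xi,\theta)|^2}{|\xi-\xi_\theta|^{2+2s}}\,a(x\times\xi_\theta)\,d\theta\,dt,\qquad \cP[f]=\cS_f1.
\end{equation}
In the outer integral, $(x,\xi)$ runs along $\gamma$ at unit speed. The operator $\cS_V$ plays the role of the variance profile of a random matrix. As for Wigner-type matrices \cite{BY,AEK}, one expects equidistribution only if the total rate $\cP[V]$ is constant. This is a nonlinear equation on $V$, and we solve it by adjusting the variance of each frequency block in terms of the previous ones. The idea of filling a deficit with faster oscillations is that of Nash \cite{Na}, and the adjustment is a stochastic approximation scheme in the sense of Robbins and Monro \cite{RM}.

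Finally, the results of \cite{BBvH,BvH} compare the effective Hamiltonian with $S+S^*$, where $S$ is an isometry. We conclude from the absence of point spectrum for the shift. Deducing equidistribution from the spectrum of a limiting operator is in the spirit of \cite{AS,BLS}.

\section{Averaging at second order}

\subsection{Semiclassical measures}
Let $\cH_k$ be the space of spherical harmonics of degree $k$. Its projector $\Pi_k$ has kernel $(2k+1)P_k(x\cdot y)$. On $\cH_k$, the operator $A=(\frac14-\Delta)^{1/2}$ equals $\nu_k=k+\frac12$, and $H_0$ equals $\lambda^0_k=k(k+1)/2$. Let $e_\gamma\in\cH_k$ be the normalized highest weight harmonic concentrated on $\gamma$. For $a\in C(G)$, put
$$T_k(a)=(2k+1)\int_Ga(\gamma)\,|e_\gamma\ra\la e_\gamma|\,d\gamma.$$
We use the following standard facts \cite{We,Ur84,Zw}. One has $T_k(1)=1$, $\|T_k(a)\|\leq\|a\|_\infty$ and $(2k+1)^{-1}\|T_k(a)\|_{\HS}^2\to\int|a|^2$. Moreover, let $Q$ be a pseudodifferential operator which is either classical of order $0$, or semiclassical with $\hbar=1/k$. If $q$ is its principal symbol on $S^*\IS^2$, then
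\begin{equation}\label{e:toep}
\|\Pi_kQ\Pi_k-T_k(\cI(q))\|\longrightarrow0.
\end{equation}
Thus unit vectors $v_k\in\cH_k$ equidistribute if and only if $\la v_k,T_k(a)v_k\ra\to\int a$ for all $a\in C(G)$. We also use Bernstein's inequality for trigonometric polynomials with values in a normed space.

\subsection{The case of vanishing averages}
Set $R_k=\sum_{l\neq k}(\lambda^0_l-\lambda^0_k)^{-1}\Pi_l$, so that $\|R_k\|=O(k^{-1})$. For bounded $f$ and $g$, define
$$B_k(f,g)=\sum_{l\neq k}\frac{\Pi_k(f\Pi_lg+g\Pi_lf)\Pi_k}{l-k}.$$
If $V$ is odd, then $\Pi_kV\Pi_k=0$, and partial fractions give
\begin{equation}\label{e:pf}
2\nu_k\Pi_kVR_kV\Pi_k=B_k(V,V)-2\Pi_kV(A+\nu_k)^{-1}V\Pi_k.
\end{equation}

\begin{lemm}\label{l:red}
Let $V$ be bounded, real and odd. Suppose that $\|u\|=1$ and $\|(H_V-\lambda)u\|\leq\varepsilon\leq1$, with $\lambda$ large. Then $E:=\lambda-\lambda^0_k=O(1)$ for some $k$, and $v=\Pi_ku$ satisfies
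$$\|u-v\|=O(k^{-1}),\qquad\|(B_k(V,V)+2\nu_kE)v\|=O(k^{-1}+k\varepsilon).$$
If $\varepsilon=0$, then also $\|(\Pi_kVR_kV+E)v\|=O(k^{-3})$.
\end{lemm}

\begin{proof}
The bounds on $E$ and on $w=u-v$ follow from $\|(H_0-\lambda)u\|=O(1)$. With $r=(H_V-\lambda)u$, we have
$$Ev=\Pi_kVw-\Pi_kr,\qquad w=-R_kVv+R_k(Ew-Vw+r).$$
Hence $(\Pi_kVR_kV+E)v=O(k^{-2}+\varepsilon)$, and we apply \eqref{e:pf}. If $r=0$, then $E=O(k^{-1})$, and one more substitution gives
$$(\Pi_kVR_kV+E)v=\Pi_kVR_kVR_kVv+O(k^{-3}).$$
The first term on the right vanishes by parity.
\end{proof}

For an odd real polynomial $f$, write
$$f^{(n)}=\sum_l\Pi_{l+n}f\Pi_l=\frac1{2\pi}\int_0^{2\pi}e^{-int}e^{itA}fe^{-itA}dt,\qquad U_f=\sum_{n\neq0}\frac{f^{(n)}}n.$$
The last sum is restricted to $|n|\leq\deg f$. One has $U_f^*=-U_f$ and
\begin{equation}\label{e:comm}
B_k(f,g)=\Pi_k[g,U_f]\Pi_k.
\end{equation}
By Egorov's theorem, the principal symbol $\hat f_n(x,\xi)$ of $f^{(n)}$ is the $n$th Fourier coefficient of $t\mapsto f(x\cos t+\xi\sin t)$. That of $U_f$ is therefore $-i\cJ f$.

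\subsection{A bilinear estimate}
For real $f$, set $[f]_k=\sup_l\|\Pi_kf\Pi_l\|$ and $[f]=\sup_k[f]_k$. For our random functions, these norms are smaller than $\|f\|_\infty$ by half a derivative. The next estimate combines this gain with the cancellation in \eqref{e:comm}.

\begin{prop}\label{p:bil}
If $f,g$ are odd real polynomials of degrees at most $\mu,\mu'$, then
$$\|B_k(f,g)\|\leq C\log(2\mu)\min(1,\mu\mu'/k)\,[f]\,[g]_k.$$
\end{prop}

\begin{proof}
It suffices to bound $\|\Pi_k[f^{(n)},g]\Pi_k\|$ by $C\min(1,\mu\mu'/k)[f][g]_k$. The bound $2[f][g]_k$ is immediate, so we may assume that $\mu\mu'/k$ is small. Consider the commuting derivations $\delta_aT=[T,x_a]$, $a=1,2,3$, and write $m=|\alpha|$.

\emph{Step 1.} Split $x_a=x_a^++x_a^-$, where $x_a^\pm=\frac12(x_a\pm\delta_aA)$ maps $\cH_l$ to $\cH_{l\pm1}$. We claim that, for $m\leq k/8$,
\begin{equation}\label{e:letter}
\|\delta^\alpha x_a^\pm\|\leq m!(C/k)^m\quad\text{on harmonics of degree in }[k/2,2k].
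\end{equation}
For $m\geq1$, use $A=\frac2\pi\int_0^\infty(1-t^2(A^2+t^2)^{-1})dt$. Applying $m+1$ derivations to the resolvent gives at most $2^{m+1}(m+1)!$ products. Each of them alternates $r+1\geq2$ resolvents with $r$ factors $\delta^{\alpha'}(A^2)$. Such a factor vanishes if $|\alpha'|\geq3$. Otherwise it is a differential operator of order $2-|\alpha'|$ which shifts degrees by at most $|\alpha'|$. All the degrees involved thus lie in $[k/4,3k]$, and each product has norm at most $C^mk^{1-m}(k^2+t^2)^{-2}$. Integration in $t$ gives \eqref{e:letter}.

\emph{Step 2.} We have $\|f\|_{L^2}^2=\sum_l\|\Pi_lf\Pi_0\|^2\leq(\mu+1)[f]^2$. Expand the harmonic extension of $f$ in monomials. This writes $f^{(n)}$ as a combination of words of length at most $\mu$ in the $x_a^\pm$, whose coefficients have total modulus at most $C^\mu[f]$. By \eqref{e:letter} and the Leibniz rule,
$$\|(\delta^\alpha f^{(n)})\Pi_k\|\leq C^\mu[f]\,m!(C/k)^m$$
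for $m\leq k/8$. For larger $m$, the same bound follows from $\|\delta^\alpha f^{(n)}\|\leq2^m[f]$.

We now remove the factor $C^\mu$. For a unit vector $e\in\IR^3$, consider the entire function
$$\Phi(z)=e^{-ize\cdot x}f^{(n)}e^{ize\cdot x}\Pi_k=\sum_m\frac{(iz)^m}{m!}\left((e\cdot\delta)^mf^{(n)}\right)\Pi_k.$$
Its norm is at most $[f]$ on $\IR$, and at most $C^\mu[f]$ on a disc $|z|\leq ck$. In each half-disc, the arc has harmonic measure $O(1/\mu)$ at the points $|z|\leq ck/\mu$. By the two-constants theorem, $\|\Phi(z)\|\leq C[f]$ at these points. Cauchy's inequalities and polarization give
\begin{equation}\label{e:ad}
\|(\delta^\alpha f^{(n)})\Pi_k\|\leq C[f]\,m!(C\mu/k)^m.
\end{equation}

\emph{Step 3.} Extend $g$ to a homogeneous polynomial of degree $d\leq\mu'$. On the sphere, $\nabla g=d\,gx-x\times\Omega g$, where $\Omega=x\times\nabla$. Clearly $[gx_a]_k\leq2[g]_k$. Since $[\,\cdot\,]_k$ is rotation invariant, Bernstein's inequality gives $[\Omega_ag]_k\leq\mu'[g]_k$. By iteration, $[\partial^\alpha g]_k\leq(6\mu')^m[g]_k$. Finally, Taylor's formula reads
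$$[f^{(n)},g]=\sum_{\alpha\neq0}\frac1{\alpha!}(\partial^\alpha g)\,\delta^\alpha f^{(n)},$$
and $\delta^\alpha f^{(n)}$ maps $\cH_k$ into a sum of at most $2m+1$ spaces $\cH_l$. With \eqref{e:ad}, we get
$$\|\Pi_k[f^{(n)},g]\Pi_k\|\leq C[f][g]_k\sum_{m\geq1}(2m+1)(C\mu\mu'/k)^m,$$
which proves the result.
\end{proof}

\section{Construction of the potential}

We fix $0<s<1/2$ and set $\beta=\frac12-s$.

\subsection{Probabilistic tools}
The variables $\epsilon_i$ below are independent and uniform on $[-\sqrt3,\sqrt3]$. Given Hermitian $d\times d$ matrices $Z_0,Z_1,\dots,Z_n$, let
$$X=Z_0+\sum_{i\geq1}\epsilon_iZ_i,\qquad X_\fr=Z_0\otimes1+\sum_{i\geq1}Z_i\otimes(l_i+l_i^*).$$
Here the $l_i$ are the creation operators on the full Fock space, so that $l_i^*l_j=\delta_{ij}$. Suppose that $\|\sum_{i\geq1}Z_i^2\|\leq\sigma^2$. If $Z_0=0$, then $\|X_\fr\|\leq2\sigma$. Let $\mathsf v(X)$ be the norm of the map $z\mapsto\sum_{i\geq1}z_iZ_i$, from $\ell^2$ to the Hilbert--Schmidt class. We use three known results.

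\smallskip
\noindent (P1) \cite{Tr} If $Z_0=0$, then $\IP(\|X\|\geq r\sigma)\leq2de^{-r^2/6}$.

\smallskip
\noindent (P2) \cite[\S2.3]{BvH}, building on \cite{BBvH}. If $\mathsf v(X)\leq\sigma$ and $r\geq1+\log d$, then, with probability at least $1-2de^{-r}$,
$$\operatorname{sp}(X)\subset\operatorname{sp}(X_\fr)+Cr\sigma^{2/3}\mathsf v(X)^{1/3}[-1,1].$$
(The other two parameters of that reference, $\sigma_*$ and $R$, are at most $\sqrt3\,\mathsf v(X)$ here.)

\smallskip
\noindent (P3) \cite[Theorem 1.5]{RV} For a real matrix $M\ne0$ and $r>0$,
$$\IP\left(|M\epsilon|\leq r\|M\|_{\HS}\right)\leq(Cr)^{\frac12\lfloor\|M\|_{\HS}^2/\|M\|^2\rfloor}.$$

By Hermitian dilation, (P1) and (P2) also bound the norm of a rectangular sum $Y$, provided that $\sigma^2\geq\max(\|\IE YY^*\|,\|\IE Y^*Y\|)$.

\subsection{Random frequency blocks}
Choose a real $\chi\in C_c^\infty((1/2,2))$ with $\sum_{j\in\mathbb Z}\chi(2^{-j}r)^2=1$ for $r>0$. For $j\geq3$, write $\mu=2^j$ and $\tau_j=\mu^{-1/2-s}$. For $p\in\IS^2$, set
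$$\psi_{j,p}(x)=\sum_l\sin(\pi l/2)\,\nu_l^{-1-s}\chi(\nu_l/\mu)\,(2l+1)P_l(x\cdot p).$$
This is an odd polynomial of degree less than $2\mu$. It is the kernel of $A^{-1-s}\chi(A/\mu)\sin(\frac\pi2(A-\frac12))$. The wave parametrix at times $\pm\pi/2$ therefore shows that it is concentrated near the great circle with pole $p$:
\begin{equation}\label{e:ridge}
|\psi_{j,p}(x)|\leq C_n\mu\tau_j(1+\mu|x\cdot p|)^{-n}\quad\text{for every }n.
\end{equation}
By \cite[Theorem 1]{BRV}, there is a $c\mu^{-1}$-separated set $\Lambda_j\subset\IS^2$ with $M_j\asymp\mu^2$ points, such that averaging over $\Lambda_j$ integrates polynomials of degree at most $4\mu$ exactly.

Let $\Theta\geq3$ be a constant, to be fixed later. A \emph{weight} is a real function $c$ on $\IS^2$ with $c^2\leq\Theta$. Unless otherwise stated, constants may depend on $s$ and $\Theta$. Define
$$W_j[c]=M_j^{-1/2}\sum_{p\in\Lambda_j}\epsilon_{j,p}\,c(p)\,\psi_{j,p}.$$
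The covariance operator of $W_j[1]$ is the restriction of $A^{-2-2s}\chi(A/\mu)^2$ to odd functions. Hence the covariance of $W_j[c]$ is dominated by the operator $C\mu^{-2-2s}e^{\Delta/\mu^2}$, whose kernel is bounded by
\begin{equation}\label{e:heat}
C\mu^{-2s}\exp\left(-\mu^2\operatorname{dist}(x,y)^2/C\right).
\end{equation}

Recall that $|P_l(\cos\theta)|\leq(\nu_l\sin\theta)^{-1/2}$. By the Funk--Hecke formula, the kernel $\Pi_k(x,y)\Pi_{k'}(x,y)$ acts on $\cH_l$ with an eigenvalue $O((\nu_k\nu_{k'}/\nu_l)^{1/2})$. Its quadratic form is $g\mapsto\|\Pi_kg\Pi_{k'}\|_{\HS}^2$. Moreover, $\epsilon\mapsto W_j[c]$ has norm $O(\mu^{-1-s})$ from $\ell^2$ to $L^2$, and $\Pi_kW_j[c]\Pi_{k'}=0$ unless $|k-k'|\leq2\mu$. It follows that
\begin{equation}\label{e:v}
\mathsf v(\Pi_kW_j[c]\Pi_{k'})\leq C\tau_j\mu^{-1/8}\quad\text{for }k\leq\mu^{5/4}\text{ and all }k'.
\end{equation}

\begin{lemm}\label{l:norm}
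Let $j$ be large and let $c$ be a deterministic weight. With probability at least $1-2^{-j}$, the function $W=W_j[c]$ satisfies
$$\|W\|_\infty\leq C\sqrt j\,\mu^{-s},\qquad[W]\leq C\sqrt j\,\tau_j,\qquad[W]_k\leq C\tau_j\ \text{ for }k\leq\mu^{5/4}.$$
\end{lemm}

\begin{proof}
By \eqref{e:heat}, $W(x)$ has variance $O(\mu^{-2s})$ and $\hat W_n(x,\xi)$ has variance $O(\tau_j^2)$. Apply Hoeffding's inequality on a net of mesh $\mu^{-10}$. This gives the first bound, as well as $\max_n\|\hat W_n\|_\infty\leq C\sqrt j\,\tau_j$.

Let $Y=\Pi_kW\Pi_{k'}$, with $|k-k'|\leq2\mu$. If we replace the covariance of $W$ by its rotation invariant majorant, then $\IE YY^*$ increases and becomes scalar. Taking the trace gives
$$\|\IE YY^*\|\leq C\mu^{-2s}\nu_{k'}\int_0^\pi e^{-\mu^2\theta^2/C}|P_kP_{k'}|(\cos\theta)\sin\theta\,d\theta\leq C\tau_j^2.$$
For the last step, use $|P_kP_{k'}|\leq1$ if $k'\leq4\mu$, and the above bound on Legendre polynomials otherwise. The same estimate holds for $\IE Y^*Y$. The third bound of the lemma now follows from (P2) with $r=Cj$, from \eqref{e:v}, and from a union bound.

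Similarly, (P1) gives $[W]_k\leq C\sqrt j\,\tau_j$ for all $k\leq\mu^{n_1}$, where $n_1$ is any fixed exponent. For larger $k$, Egorov's theorem and the sharp G\aa rding inequality give
$$\|W^{(n)}\Pi_k\|\leq\|\hat W_n\|_\infty+C\|W\|_{C^{n_0}}k^{-1/2},$$
with $C$ and $n_0$ independent of $n$. The last term is $O(\tau_j)$ if $n_1$ is large enough.
\end{proof}

\subsection{The scattering rate}
For each $\gamma$, the rate $\cP[f](\gamma)$ is a nonnegative quadratic form in $f$. We denote its polarization by $\cP[f,g](\gamma)$. Since $\cJ f(x,-\xi)=-\cJ f(x,\xi)$, the function $\cP[f]$ is even on $G$. By rotation equivariance, it is a polynomial of degree at most $2\deg f$. Put $e_j(\theta)=\tau_j\min(1,2^j|\theta|)$. A direct computation gives
\begin{equation}\label{e:orth}
\int_{-\pi}^\pi e_i(\theta)e_j(\theta)|\theta|^{-2-2s}d\theta\leq C2^{-\beta|i-j|}.
\end{equation}
Let $\ell_j=\exp((\log j)^2)$ and $\Cp_j(\gamma)=\{p:|p\times\gamma|\leq3\ell_j2^{-j}\}$. This set is a pair of small caps around $\pm\gamma$. The next lemma says that the rate at $\gamma$ essentially depends only on the weight in these caps.

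\begin{lemm}\label{l:loc}
Let $j$ be large, let $c$ be a deterministic weight, and let $W=W_j[c]$. Then
\begin{equation}\label{e:crude}
|\Gamma W|\leq Cj\,e_j\quad\text{surely},\qquad(\IE|\Gamma W|^4)^{1/4}\leq Ce_j.
\end{equation}
With probability at least $1-2^{-j}$, one has moreover:

\noindent (a) $|\Gamma W|\leq C(\log j)^2e_j$ everywhere;

\noindent (b) $\cP[W](\gamma)=O(j^{-\infty})$, uniformly over all $\gamma$ such that $c=0$ on $\Cp_j(\gamma)$.
\end{lemm}

\begin{proof}
Along the geodesic issued from $(x,\xi)$, the scalar product with $p$ has the form $\pm|p\times\gamma|\sin(t+t_0)$, with $|t_0|\leq\pi/2$. As $\psi_{j,p}$ is an odd function of this scalar product, the part of the integral $\cJ\psi_{j,p}$ where $|\sin(t+t_0)|\leq|\sin t_0|$ cancels. On the remaining part, \eqref{e:ridge} gives
$$|\cJ\psi_{j,p}(x,\xi)|\leq C\mu\tau_j(1+\mu|p\times\gamma|)^{-1}(1+\mu|p\cdot x|)^{-2}.$$
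Consider the points of $\Lambda_j$ in a shell $r\leq1+\mu|p\times\gamma|<2r$. Only $O(r)$ of them lie in a given strip $i\leq\mu|p\cdot x|<i+1$. Summing over the shell, we obtain
\begin{equation}\label{e:shell}
M_j^{-1/2}\sum|\cJ\psi_{j,p}|\leq C\tau_j,\qquad M_j^{-1}\sum|\cJ\psi_{j,p}|^2\leq C\tau_j^2/r.
\end{equation}
Summation over dyadic $r$ and Khintchine's inequality give $|\cJ W|\leq Cj\tau_j$ and $\IE|\cJ W|^4\leq C\tau_j^4$. Bernstein's inequality in $\theta$ then proves \eqref{e:crude}.

Next, use the first bound in \eqref{e:shell} for $\mu|p\times\gamma|\leq\ell_j$. For the other points, use the second bound and Hoeffding's inequality on a net of mesh $\mu^{-10}$. With the stated probability, for all $(x,\xi)$,
$$|\cJ W(x,\xi)|\leq C\tau_j\Big((\log j)^2\sup_{\mu|p\times\gamma|\leq2\ell_j}|c(p)|+\sqrt{j/\ell_j}\Big).$$
This implies (a). In case (b), it also gives $|\Gamma W|\leq C\tau_j\sqrt{j/\ell_j}$ along $\gamma$, for $|\theta|\leq\ell_j/\mu$. Combining this with (a) and integrating, we find
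$$\cP[W](\gamma)\leq C(\log j)^4\left((j/\ell_j)^\beta+\ell_j^{-1}\right)=O(j^{-\infty}).\qedhere$$
\end{proof}

The number $\kappa_j=\IE\cP[W_j[1]](\gamma)$ does not depend on $\gamma$, by rotation invariance of the covariance. We claim that $\kappa_j\asymp1$ for large $j$. The upper bound follows from \eqref{e:crude}. For the lower bound, note that the average of $\partial_\theta\cJ f(x,\xi_\theta)|_{\theta=0}$ along $\gamma$ equals the average of the normal derivative of $f$. For $f=W_j[1]$, the latter has variance
$$\sum_{l\text{ odd}}\nu_l^{-2-2s}\chi(\nu_l/\mu)^2(2l+1)P_l'(0)^2\asymp\mu^2\tau_j^2.$$
Also, $\IE|\partial_\theta^2\cJ f|^2\leq C\mu^4\tau_j^2$ by Bernstein's inequality. Hence $\IE|\Gamma f|^2\geq e_j^2/C$ for $|\theta|\leq1/(C\mu)$, which proves the claim.

The mean $\IE\cP[W_j[c]](\gamma)$ is a positive linear functional of $c^2$. By (b) and \eqref{e:crude}, its mass outside $\Cp_j(\gamma)$ is $O(j^{-\infty})$. Therefore
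\begin{equation}\label{e:mean}
\IE\cP[W_j[c]](\gamma)=\kappa_jc(\gamma)^2+O\Big(\sup_{\Cp_j(\gamma)}|c^2-c(\gamma)^2|\Big)+O(j^{-\infty}).
\end{equation}

We now set
$$b_j=j^{-5},\qquad D_j=\sum_{i>j}\kappa_ib_i^2\asymp j^{-9},\qquad h_j=\kappa_jb_j^2/D_j\asymp j^{-1}.$$

\begin{lemm}\label{l:ball}
There is $c_1>0$, independent of $\Theta$, such that for large $i$, with probability at least $1-2^{-i}$,
$$\min_G\cP\Big[\sum_{i<j\leq2i}b_jW_j[1]\Big]\geq c_1D_i.$$
\end{lemm}

\begin{proof}
At a fixed $\gamma$, this rate has the form $|M\epsilon|^2$, with $\|M\|_{\HS}^2=D_i-D_{2i}\asymp ib_i^2$. By \eqref{e:crude} and Cauchy--Schwarz, a coefficient vector $z_j$ at level $j$ contributes at most $Cb_j|z_j|e_j$ to $\Gamma$. Thus \eqref{e:orth} gives $\|M\|\leq Cb_i$. By (P3), we can choose $c_1$ so small that $\IP(|M\epsilon|^2\leq2c_1D_i)\leq1000^{-i}$.

Take a union bound over a net of mesh $8^{-i}$, which has $O(64^i)$ points. The rate is a polynomial of degree $O(4^i)$, and it is bounded by \eqref{e:crude}. The error in passing from the net to $G$ is therefore $O(2^{-i})=o(D_i)$.
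\end{proof}

\subsection{Making the rate constant}
Let $C_1\geq1$ satisfy $D_i\leq C_1D_{2i}$ for all $i$, and fix $\Theta>\max(5C_1,6/c_1)$. Define a continuous function $\phi$ by setting $\phi=0$ on $(-\infty,1/2]$, $\phi(1)=1$ and $\phi=\Theta$ on $[2,\infty)$, with affine interpolation on $[1/2,1]$ and on $[1,2]$.

Let $j_0$ be large; the constants in this paragraph do not depend on it. Put $j^*=j-\lceil\sqrt j\rceil$. For $j\leq j_0$, set $V_j=0$ and $y_j=1$. For $j>j_0$, define successively
$$c_j=\phi(y_{j^*})^{1/2},\qquad V_j=b_jW_j[c_j],\qquad F_j=\sum_{i\leq j}V_i,\qquad y_j=\frac{D_{j_0}-\cP[F_j]}{D_j}.$$
Here we use the identification $G\simeq\IS^2$. The function $y_j$ compares the rate still missing with the mean rate that unweighted later blocks would supply. Let $\mathcal F_j$ be the $\sigma$-algebra generated by the variables of levels at most $j$. Then $c_j$ is $\mathcal F_{j^*}$-measurable.

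\begin{prop}\label{p:pot}
If $j_0$ is large, the following properties hold with positive probability.

\noindent (i) The bounds of Lemma \ref{l:norm} hold for $W_j[c_j]$ for all $j>j_0$, and $V=\sum V_j$ converges in $C^s$.

\noindent (ii) $\cP[F_j]\to D_{j_0}$ uniformly on $G$.

\noindent (iii) $M_j^{-1}\sum_{p\in\Lambda_j}|c_j(p)^2-1|\to0$.
\end{prop}

\begin{proof}
Apply Lemmas \ref{l:norm} and \ref{l:loc}, conditionally on $\mathcal F_{j-1}$, to the weights $c_j$ and $c_j-\Theta^{1/2}$. With probability at least $1-C2^{-j_0}$, their conclusions and that of Lemma \ref{l:ball} hold at all levels above $j_0$. We work on this event. Bernstein's inequality gives $\|V_j\|_{C^s}\leq Cb_j\sqrt j$, which proves (i).

By \eqref{e:crude}, $\cP[F_j]$ is bounded by a deterministic constant. Hence $y_{j^*}$ is even and has Lipschitz constant $O(j^92^{j^*})$, so that
\begin{equation}\label{e:osc}
\sup_{\Cp_j(\gamma)}|y_{j^*}-y_{j^*}(\gamma)|=O(j^{-\infty}).
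\end{equation}
Fix $\gamma$ and omit it from the notation. With $d_j=\cP[V_j]+2\cP[V_j,F_{j-1}]$, we have
\begin{equation}\label{e:rec}
y_j-y_{j-1}=h_jy_{j-1}-d_j/D_j.
\end{equation}
Lemma \ref{l:loc}(a) and \eqref{e:orth} give
\begin{equation}\label{e:inc}
|d_i|+\sup_{m>i}|\cP[F_i,F_m-F_i]|\leq Cb_i^2(\log i)^4.
\end{equation}

\emph{Proof of (ii).} We show by induction that $1/5\leq y_j\leq5C_1$. Assume this for all smaller indices. By \eqref{e:rec} and \eqref{e:inc}, $|y_i-y_{i-1}|\leq C(\log i)^4/i$ for $i\leq j$. For large $j_0$, the sequence $y$ therefore oscillates by at most $1/20$ on each interval $[i^*,i]$ with $i\leq j$.

If $y_{j-1}\geq1/4$, the lower bound follows. Otherwise, \eqref{e:osc} shows that $c_j=0$ on $\Cp_j(\gamma)$. Then $d_j=O(j^{-\infty})$ by Lemma \ref{l:loc}(b) and Cauchy--Schwarz, and \eqref{e:rec} gives $y_j\geq y_{j-1}$.

For the upper bound, suppose that $y_j\geq3$. Let $i$ be minimal such that $y\geq3$ on $[i,j]$. Then $i>j_0$ and $y_i\leq4$. By \eqref{e:inc},
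\begin{equation}\label{e:lag}
D_my_m\leq5D_i-\cP[F_m-F_i]\quad\text{for }m\geq i.
\end{equation}
If $j\leq2i$, this gives $y_j\leq5C_1$. If $j>2i$, then $c_m=\Theta^{1/2}$ on $\Cp_m(\gamma)$ for all $i<m\leq2i$. Lemma \ref{l:loc}(b), applied to $c_m-\Theta^{1/2}$, and Lemma \ref{l:ball} yield
$$\cP[F_{2i}-F_i]^{1/2}\geq(\Theta c_1D_i)^{1/2}-O(i^{-\infty})>(5D_i)^{1/2}.$$
By \eqref{e:lag}, $y_{2i}<0$, which contradicts the induction hypothesis. This completes the induction, and (ii) follows because $D_j\to0$.

\emph{Proof of (iii).} Let $\zeta_j=d_j-\IE(d_j|\mathcal F_{j-1})$. The moment bound in \eqref{e:crude} and \eqref{e:orth} give $\IE\zeta_j^2\leq Cb_j^4$. The martingale $\sum\zeta_j/D_j$ is thus bounded in $L^2$, and it converges almost surely. By \eqref{e:mean} and \eqref{e:osc},
$$\IE(d_j|\mathcal F_{j-1})=\kappa_jb_j^2\left(\phi(y_{j^*})+o(1)\right).$$
On our event, $y_{j^*}-y_{j-1}\to0$. So $\tilde y_j=y_j-\sum_{i>j}\zeta_i/D_i$ satisfies $\tilde y_j-y_j\to0$ and
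$$\tilde y_j-\tilde y_{j-1}=h_j\left(\tilde y_{j-1}-\phi(\tilde y_{j-1})+o(1)\right).$$
The function $y-\phi(y)$ is positive on $(0,1)$ and negative on $(1,\Theta)$. The sequence $\tilde y_j$ eventually stays in a compact subset of $(0,\Theta)$. Outside any given neighborhood of $1$, it therefore eventually moves towards $1$ by at least a constant times $h_j$. Since $h_j\to0$ and $\sum h_j=\infty$, we conclude that $y_j\to1$.

By Fubini's theorem and bounded convergence, $\|c_j^2-1\|_{L^1}\to0$ almost surely on our event. Then (iii) follows from \eqref{e:osc} and the separation of $\Lambda_j$.
\end{proof}

\section{Equidistribution and observability}

We show that almost every $V$ in the event of Proposition \ref{p:pot} satisfies Theorem \ref{t:main}. Below, $\varepsilon_N$ denotes quantities which tend to $0$ as $N\to\infty$.

\subsection{The scattering process}
By \eqref{e:crude}, $|\Gamma V_j|\leq Cjb_je_j$, and these majorants are summable in $L^2(|\theta|^{-2-2s}d\theta)$. Hence $\cS_{F_N}\to\cS_V$ in operator norm on $C(G)$. For the same reason, the region $|\sin\theta|\leq\varepsilon$ contributes $o(1)$ to these operators as $\varepsilon\to0$, uniformly in $N$. By Proposition \ref{p:pot}(ii), the operator $\cS=\cS_V/D_{j_0}$ satisfies $\cS1=1$.

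\begin{lemm}\label{l:mix}
For every $a\in C(G)$, one has $\cS^ma\to\int a$ uniformly as $m\to\infty$.
\end{lemm}

\begin{proof}
Where $\sin\theta\neq0$, the map $(t,\theta)\mapsto x\times\xi_\theta$ in \eqref{e:S} is a double cover of $G\setminus\{\pm\gamma\}$. So $\cS$ is a norm limit of operators with continuous kernels, and it is compact. It is symmetric in $L^2(G)$, as one sees by exchanging $\xi$ and $\xi_\theta$. It therefore suffices to show that it has no eigenvalue $\pm1$ on functions of mean zero.

Let $\cS a=\pm a$ with $a$ real. Expanding $\int a(a\mp\cS a)=0$ as an integral of squares gives
$$a(x\times\xi)=\pm a(x\times\xi')\quad\text{whenever }\cJ V(x,\xi)\neq\cJ V(x,\xi').$$
Call $x$ active if $\cJ V(x,\cdot)$ is nonconstant. This continuous function then takes infinitely many values, so any two directions at $x$ can be compared with a common third one. Hence $a$ is constant on the geodesics through an active point. Every geodesic contains an active point, because $\cS1>0$, and any two points lie on a common geodesic. Thus $a$ is constant.
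\end{proof}

\subsection{Reduction to a linear random matrix}
Let $J=\lfloor\log_2k\rfloor$ and $\sigma_k=b_Jk^{-1/2-s}$. For fixed $N>j_0$ and large $k$, set
$$X_{k,N}=\sigma_k^{-1}B_k\Big(F_N,\sum_{j=J-2N}^{J+3}V_j\Big).$$

\begin{lemm}\label{l:trunc}
One has $\limsup_k\|\sigma_k^{-1}B_k(V,V)-2X_{k,N}\|\leq\varepsilon_N$.
\end{lemm}

\begin{proof}
For $i\leq j$, Proposition \ref{p:bil} and Lemma \ref{l:norm} give
$$\|B_k(V_i,V_j)\|\leq Ck^{-1/2-s}\,i^{3/2}b_i\,\vartheta_jb_j\,2^{-\beta|i+j-J|}.$$
Here $\vartheta_j=1$ if $j\geq\frac45(J+1)$, and $\vartheta_j=\sqrt j$ otherwise. We divide by $\sigma_k$ and sum over three ranges.

The pairs with $i>J/10$ contribute $O(J^{1/2}\sum_{i>J/10}i^{-7/2})=o(1)$. The pairs with $i\leq J/10$ and $j<\frac45(J+1)$ contribute an amount exponentially small in $J$. For the remaining pairs, $\vartheta_jb_j\leq Cb_J$. Among them, those with $i>N$ contribute $O(N^{-5/2})$, and those with $i\leq N$ and $j<J-2N$ contribute $O(2^{-\beta N})$.

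Finally, if $i\leq N$ and $j>J+3$, then $V_j$ has no frequency below $2k+\deg V_i+1$ for large $k$. So $B_k(V_i,V_j)=0$.
\end{proof}

\subsection{The covariance}
Write $X_{k,N}=\sum\epsilon_{j,p}Z_{j,p}$, where
$$Z_{j,p}=\sigma_k^{-1}b_jM_j^{-1/2}c_j(p)B_k(F_N,\psi_{j,p}).$$
Because of the delay $j-j^*$, these matrices are $\mathcal F_{J-2N-1}$-measurable for large $k$. Put $\eta_{k,N}(T)=\sum Z_{j,p}TZ_{j,p}$.

\begin{prop}\label{p:cov}
There is a deterministic $c_*>0$ such that, for every $a\in C(G)$,
$$\limsup_k\|\eta_{k,N}(T_k(a))-c_*T_k(\cS a)\|\leq\varepsilon_N\|a\|_\infty.$$
\end{prop}

\begin{proof}
Write $f=F_N$ and $\hbar=1/k$. Constants in $O(\cdot)$ may depend on $N$.

\emph{Step 1: removing the weights.} We claim that
\begin{equation}\label{e:one}
\|\Pi_k\psi_{j,p}\Pi_{k+n}\|=O(\tau_j)\quad\text{if }\mu=2^j\asymp k\text{ and }n=O(1).
\end{equation}
Use Mercator coordinates $(z,\varphi)$, with $x\cdot p=\tanh z$. The operator in \eqref{e:one} preserves the angular momentum $m$ about $p$. So it suffices to bound its matrix elements between normalized harmonics $Y(z)e^{im\varphi}\in\cH_k$ and $\tilde Y(z)e^{im\varphi}\in\cH_{k+n}$, with $Y,\tilde Y$ real.

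We have $Y''+qY=0$, where $q=k(k+1)\cosh^{-2}z-m^2\geq-Ck^2z^2$. The function $Y'^2+qY^2$ and its derivative $q'Y^2$ are both $O(k^2)$ in $L^1([-1,1])$. Hence this function is $O(k^2)$ on $[-1,1]$. Since $Y^2=O(k)$, we get $Y'^2+|q|Y^2=O(k^2+k^3z^2)$ there. The same holds for $\tilde Y$, and $q-\tilde q=O(k)$. From $(Y\tilde Y)''=2Y'\tilde Y'-(q+\tilde q)Y\tilde Y$ we deduce
$$|A^2(Y\tilde Y)|=O\left(k^2+k^3(x\cdot p)^2\right).$$
For $|z|\geq1$, this bound follows from Bernstein's inequality. Now $\psi_{j,p}=\mu^{-2}A^2\tilde\psi$, where $\tilde\psi$ is defined with $r^{-2}\chi(r)$ in place of $\chi(r)$ and also satisfies \eqref{e:ridge}. Integration by parts proves \eqref{e:one}.

Consequently $\sigma_k^{-1}b_jB_k(f,\psi_{j,p})=O(1)$, uniformly in $p$. By Proposition \ref{p:pot}(iii), replacing every $c_j$ by $1$ changes the map $\eta_{k,N}$ by $o(1)$ in norm.

\emph{Step 2: the isotropic covariance.} After this replacement,
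$$\eta_{k,N}(T)=\hbar^{-1}\IE_g\left[B_k(f,g)\,T\,B_k(f,g)\right],$$
where $g$ is an independent centered field with covariance $\hbar^2\rho_k(\hbar A)$, and
$$\rho_k(r)=r^{-2-2s}\sum_{j=J-2N}^{J+3}(b_j/b_J)^2\chi(2^{-j}kr)^2.$$
We need not restrict this covariance to odd functions, since $B_k(f,g)=0$ for even $g$. The $\rho_k$ stay in a compact subset of $C_c^\infty((0,\infty))$. By Step 1, the maps $\eta_{k,N}$ are bounded uniformly in $k$, so we may assume that $a$ is a polynomial. By \eqref{e:toep}, we may then replace $T_k(a)$ by $a(-i\hbar\Omega)\Pi_k$, with any ordering of the factors.

On $\cH_l$ one has $x_a^-=(lx_a+\nabla_a)/(2l+1)$, where $\nabla_a$ is a component of the tangential gradient. Expanding $U_f$ in words in the $x_a^\pm$ gives $U_f\Pi_k=U\Pi_k$, where $U$ is a semiclassical differential operator with principal symbol $-i\cJ f$ on $S^*\IS^2$. By \eqref{e:comm}, $B_k(f,g)=\Pi_k(gU+U^*g)\Pi_k$. We are left with four terms of the form
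$$\hbar^{-1}\Pi_kQ_1^*\,\IE_g[gQ_2\Pi_kQ_3^*g]\,Q_4\Pi_k,$$
where the $Q_i$ are semiclassical differential operators, with principal symbols $q_i$.

The kernel of the expectation is the product of the kernels of $\hbar^2\rho_k(\hbar A)$ and of $Q_2\Pi_kQ_3^*$. Evaluate them at $(x,\exp_x(\hbar z))$. The first one is $O((1+|z|)^{-3})$, and the second one is $O(k)$. Up to positive absolute constants, they are respectively equal to
$$\int_{\IR^2}\rho_k(|\zeta|)e^{-iz\cdot\zeta}d\zeta+o(1)\qquad\text{and}\qquad k\int_{S_x^*\IS^2}(q_2\bar q_3)(x,\xi')e^{-iz\cdot\xi'}d\xi'+o(k),$$
uniformly in $x$ and locally uniformly in $z$. The first formula comes from the functional calculus. The second is the Mehler--Heine formula, which may be differentiated thanks to Bernstein's inequality. Schur's test now gives, in operator norm and with an absolute constant $c>0$,
$$\hbar^{-1}\IE_g[gQ_2\Pi_kQ_3^*g]=c\,\Op_\hbar\Big(\int_{S^*_x\IS^2}\rho_k(|\xi-\xi'|)(q_2\bar q_3)(x,\xi')\,d\xi'\Big)+o(1).$$

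In the sum of the four terms, the symbols of $U$ and $U^*$ combine into $(\cJ f(x,\xi)-\cJ f(x,\xi'))^2$. By \eqref{e:toep}, we obtain
$$\eta_{k,N}(T_k(a))=\frac{c}{2\pi}T_k(\cS_{f,k}a)+o(1),$$
where $\cS_{f,k}$ is defined by \eqref{e:S} with $\rho_k(|\xi-\xi_\theta|)$ in place of $|\xi-\xi_\theta|^{-2-2s}$. Finally, $r^{2+2s}\rho_k(r)$ is at most $1+o(1)$, and it tends to $1$ uniformly on $[4^{-N},2]$. Thus $\limsup_k\|\cS_{f,k}-\cS_V\|\leq\varepsilon_N$, and we take $c_*=cD_{j_0}/2\pi$.
\end{proof}

\subsection{From the covariance to the eigenvectors}

\begin{prop}\label{p:free}
Given $m\geq1$ and $0<\delta<1/10$, there are $\varepsilon,t,k_0>0$ with the following property. Let $k\geq k_0$, let $X=\sum\epsilon_iZ_i$ with $Z_i$ Hermitian on $\cH_k$, and put $\eta(T)=\sum Z_iTZ_i$. Let $T$ be Hermitian, and suppose that
$$\mathsf v(X)\leq k^{-1/10},\qquad\|\eta(1)-1\|\leq\varepsilon,\qquad\|T\|\leq1,\qquad\|\eta^m(T)\|\leq\delta.$$
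Then, with probability at least $1-k^{-2}$,
$$T\leq6\delta+t(X-E)^2\quad\text{for every }E\in\IR.$$
\end{prop}

\begin{proof}
We first treat $X_\fr=L+L^*$, where $L=\sum Z_i\otimes l_i$, and we write $T$ for $T\otimes1$. Then $L^*TL=\eta(T)$. Hence $S=L\eta(1)^{-1/2}$ is an isometry, and $\|S-L\|\leq\varepsilon$. The projection $Q=S^mS^{*m}$ satisfies
$$\|QTQ\|=\|S^{*m}TS^m\|\leq\delta+C_m\varepsilon.$$
By the Wold decomposition, $S$ is the direct sum of a unitary operator, on which $Q=1$, and of copies of the unilateral shift. For the shift, $1-Q$ has rank $m$ and $S+S^*$ has no eigenvalue. So there is $r=r(m,\delta)\in(0,1)$ such that
$$\|(1-Q)\mathbf 1_{[E-r,E+r]}(S+S^*)\|\leq\delta\quad\text{for all }E.$$
For a unit vector $w$, it follows that
$$\la w,Tw\ra\leq\|QTQ\|+2\|(1-Q)w\|\leq3\delta+C_m\varepsilon+\frac2r\big(\|(X_\fr-E)w\|+2\varepsilon\big).$$
Taking $\varepsilon$ small and $t=(\delta r^2)^{-1}$, we get $T\leq5\delta+t(X_\fr-E)^2$.

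To pass to $X$, we linearize as in \cite{HT}. The matrix
$$\begin{pmatrix}T-z&\sqrt t(X-E)\\ \sqrt t(X-E)&1\end{pmatrix}$$
is singular exactly when $z$ is an eigenvalue of $T-t(X-E)^2$. For $6\delta\leq z\leq1$ and $|E|\leq4$, its free counterpart has an inverse bounded in terms of $m$ and $\delta$ only. Apply (P2), with deviation parameter $10\log k$, to $X$ and to this matrix on a sufficiently fine finite net of pairs $(z,E)$. For large $k$, with probability at least $1-k^{-2}$, we find that $\|X\|\leq3$ and that the matrix is invertible for all such pairs. Since $T-t(X-E)^2\leq1$, this proves the claim for $|E|\leq4$. For $|E|>4$, it follows from $t(X-E)^2\geq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $a$ range over a countable dense subset of the real functions in $C(G)$ with $\int a=0$ and $\|a\|_\infty\leq1$. By \eqref{e:v}, $\mathsf v(X_{k,N})=O_N(k^{-1/8})$. Apply Proposition \ref{p:free} to $c_*^{-1/2}X_{k,N}$ and $T_k(a)$, conditionally on $\mathcal F_{J-2N-1}$. By the Borel--Cantelli lemma, the following is almost surely true for all $a,m,N$ and all rational $\delta$: for large $k$, the conclusion of that proposition holds whenever its hypotheses do. Fix such a realization in the event of Proposition \ref{p:pot}.

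Given $a$ and $\delta$, Lemma \ref{l:mix} provides $m$ with $\|\cS^ma\|_\infty\leq\delta/2$. This determines $\varepsilon$ and $t$, independently of $N$. By Proposition \ref{p:cov}, applied to $1$ and to $a,\cS a,\dots,\cS^{m-1}a$, the hypotheses hold if $N$ is large and $k$ is large in terms of $N$.

Now consider unit vectors $v_k\in\cH_k$, along any sequence $k\to\infty$, such that
\begin{equation}\label{e:qm}
\|(B_k(V,V)-E_k)v_k\|=o(\sigma_k)\quad\text{for some }E_k\in\IR.
\end{equation}
Lemma \ref{l:trunc} gives
$$\limsup_k\la v_k,T_k(a)v_k\ra\leq6\delta+t\varepsilon_N^2/c_*.$$
Let $N\to\infty$, and then $\delta\to0$. By density, the upper limit is at most $0$ for every real $a$ of mean zero. Applying this to $\pm a$, we see that $(v_k)$ equidistributes.

Finally, let $(u_n)$ be as in the theorem, and apply Lemma \ref{l:red}. Then $k\sim\sqrt{2\lambda_n}$, and the error in that lemma is $o(\sigma_k)$ because $s<1/2$. Multiplying $V$ by a nonzero constant multiplies $B_k(V,V)$ by its square. So the normalized projections of $u_n$ satisfy \eqref{e:qm}, and $(u_n)$ equidistributes.
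\end{proof}

\subsection{Observability estimates}
We prove Corollary \ref{c:obs}. By QUE, the bound in (i) holds for all large eigenvalues. The other eigenfunctions lie in finitely many eigenspaces, each of finite dimension. None of them vanishes on $\omega$, by unique continuation for bounded potentials. This proves (i).

For (ii), let $\gamma$ miss $\overline\omega$, and put $u_k=e_\gamma-R_kVe_\gamma$. Then $\|u_k\|\to1$ and $\|u_k\|_{L^2(\omega)}\to0$. Since $V$ is odd,
$$(H_V-\lambda_k^0)u_k=-VR_kVe_\gamma=O(k^{-1}).$$
By Duhamel's formula, $\|e^{-itH_V}u_k\|_{L^2(\omega)}\to0$ uniformly on $[0,T]$. \qed

\section{The case of regular potentials}

We prove Theorem \ref{t:reg}, and we may assume that $1<s<2$. If $V$ is constant, the functions $e_\gamma$ show that QUE fails. It remains to show that $V$ is constant if $H_V$ has a quantum ergodic eigenbasis.

For large $k$, exactly $2k+1$ elements of this basis have eigenvalues within $\|V\|_\infty$ of $\lambda_k^0$. Their projections $v$ on $\cH_k$ form a basis whose Gram matrix is $1+O(k^{-2})$ in norm. Along some sequence of $k$, all but $o(k)$ of them come from the equidistributed subsequence. We use the following observation twice.

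\smallskip
$(*)$ \emph{Let $q\in C(G)$ be real. If there are numbers $E_v$ such that $\|(T_k(q)-E_v)v\|=o(1)$ uniformly in $v$, then $q$ is constant.}
\smallskip

Indeed, $E_v\to\int q$ for the equidistributed vectors. Hence $\|T_k(q-\int q)\|_{\HS}^2=o(k)$ along the sequence, and so $q=\int q$.

First, $\Pi_kV\Pi_k=T_k(\cI(V))+o(1)$, so $(*)$ shows that $\cI(V)$ is constant. This step only uses the continuity of $V$. Since $\cI$ is injective on even functions \cite{Gu76}, we may subtract a constant and assume that $V$ is odd.

For $\gamma\in G$, let $w=\sum_{n\text{ even}}w_ne^{int}$ be the derivative of $V$ in the direction of the pole, as a function along the geodesic. Define
$$q_V(\gamma)=\cI(V^2)(\gamma)+\sum_{n\text{ even}}\frac{|w_n(\gamma)|^2}{n^2-1}.$$
This is the second order average of \cite{Gu78,Ur85,MR17}, in our normalization. We claim that
\begin{equation}\label{e:q}
-2\nu_k^2\Pi_kVR_kV\Pi_k=T_k(q_V)+o(1),\qquad\int_Gq_V=0.
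\end{equation}

Suppose first that $V$ is a polynomial. Then $[V,U_V]$ has order $-1$, and its principal symbol on $S^*\IS^2$ is $w\,\partial_\theta\cJ V$. Along $\gamma$,
$$\partial_\theta\cJ V=\frac12\int_0^\pi w(t+r)\sin r\,dr=\sum_{n\text{ even}}\frac{w_ne^{int}}{1-n^2}.$$
The first identity in \eqref{e:q} follows from \eqref{e:toep}, \eqref{e:pf} and \eqref{e:comm}. For the second one, antisymmetry gives
$$\sum_{k\leq K}\operatorname{Tr}(\Pi_kVR_kV\Pi_k)=\sum_{k\leq K<l}\frac{\|\Pi_kV\Pi_l\|_{\HS}^2}{\lambda^0_l-\lambda^0_k}=O(1).$$
The $k$th term on the left is $-\nu_k^{-1}(\int q_V+o(1))$, so $\int q_V=0$.

In general, Jackson's theorem gives $V=\sum g_j$, where $g_j$ is an odd real polynomial of degree at most $2^j$ and $\|g_j\|_\infty\leq C2^{-js}$. Proposition \ref{p:bil} yields
$$\nu_k\|B_k(g_i,g_j)\|\leq C(i+1)2^{(i+j)(1-s)},$$
which is summable uniformly in $k$. The last term of \eqref{e:pf}, multiplied by $\nu_k$, depends continuously on $V\in L^\infty$, uniformly in $k$. Also, $q_V$ depends continuously on $V\in C^1$. So \eqref{e:q} passes to the limit.

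By the last assertion of Lemma \ref{l:red}, by \eqref{e:q} and by $(*)$, we have $q_V\equiv0$. Now fix $x\in\IS^2$. The real continuous function $w_0$ changes sign when the orientation of $\gamma$ is reversed. It therefore vanishes at some geodesic $\gamma$ through $x$. At this geodesic, $0=q_V(\gamma)\geq\cI(V^2)(\gamma)$, so $V(x)=0$. Thus $V\equiv0$. \qed

\end{document}
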